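# Prescribed duality gaps and undecidability in symmetric duality for multiobjective fractional variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the symmetric pair of multiobjective fractional variational problems of Ahmad (2006), over continuously differentiable, piecewise $C^2$ arcs. Any two disjoint nonempty compact subsets of the open positive orthant that obey the weak duality relation are shown to be exactly the primal and dual value sets of a smooth pair. This pair satisfies the pseudoinvexity, second order and linear independence hypotheses of Ahmad's three duality theorems at all feasible points. Thus the weak duality theorem is best possible for such sets, and the strong and converse duality theorems are false. Under the same hypotheses, efficiency is undecidable for rational polynomial data of fixed dimension and degree. Consequently no dual with finite, algorithmically checkable certificates can restore strong duality for this class.

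*Keywords:* Multiobjective programming; Symmetric duality; Fractional variational programming; Duality gap; Undecidability

## 1. Introduction

Symmetric duality builds a minimization problem and a maximization problem from the same data, so that each is the dual of the other. It originates in the work of Dorn [7] and Dantzig et al. [5]. Mond and Hanson [16] carried it to variational problems, and Smart and Mond [18] replaced convexity there by invexity.

Weir [20] treated static programs with several fractional objectives. Variational versions were given by Chen [3] and Kim et al. [13]. Ahmad [2] considered a version without sign constraints and proved weak duality under pseudoinvexity. He stated strong and converse duality under two further hypotheses, a second order condition (A2) and a linear independence condition (A3).

Later work extends the scheme to cone constraints and to second and higher order duals [12,14,17]. Husain and Ahmad [10] corrected inconsistencies in strong and converse theorems for a static second order model. We know of no published description of the duality gaps that the hypotheses of [2] permit, and of no undecidability result under them.

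In this paper we first give an explicit autonomous counterexample to the strong duality theorem. We then prove that, for disjoint nonempty compact sets of positive values, all these hypotheses together imply nothing beyond weak duality (Theorem 1). Finally we prove that efficiency is undecidable under these hypotheses for polynomial data (Theorem 2). The gap therefore cannot be closed by another effective dual, including computable lower bounds of the kind studied in [4].

Both theorems rest on one device: a component of the Euler–Lagrange inequality can impose hidden constraints on the primal or on the dual, while convexity–concavity is preserved. The underlying behaviour of an operator whose leading coefficient vanishes at the boundary is classical; see Feller [8]. The encoding of Diophantine equations by algebraic differential equations is also classical; see Adler [1] and Denef and Lipshitz [6].

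## 2. Notations and preliminaries

Let $I=[0,1]$ and $D=d/dt$, and put
$$B(t)=t(1-t),\qquad w(t)=B(t)^2 .$$
Integrals without limits are over $I$, so that $\int w=1/30$ and $\int w^2=1/630$. We write $z_\pm=\max(\pm z,0)$, $e_j$ for the unit vectors, and $e=(1,\dots,1)$. The relation $q\leqq p$ is componentwise, and $q\le p$ means that $q\leqq p$ and $q\ne p$.

An *arc* is a $C^1$, piecewise $C^2$ function on $I$. Continuity of the derivative justifies the integration by parts on which weak duality rests. An arc is *clamped* if it and its derivative vanish at $0$ and $1$.

The data $f^i\ge0$ and $g^i>0$, $i=1,\dots,k$, are $C^2$ functions of $(t,x,\dot x,y,\dot y)\in I\times R^{2n}\times R^{2m}$.

**Definition 1** (Geoffrion [9]). A feasible point of a vector minimization problem, with value $\bar q$, is *efficient* if no feasible value satisfies $q\le\bar q$. It is *properly efficient* if, in addition, there is $M>0$ such that for every feasible value $q$ and every $i$ with $q_i<\bar q_i$, some $j$ satisfies $\bar q_i-q_i\le M(q_j-\bar q_j)$.

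Every minimizer of $e^Tq$ is properly efficient [9]. Maximization is treated symmetrically.

**Definition 2.** The functional $\int h$ is *pseudoinvex in $(x,\dot x)$* with kernel $\eta(t,x,u)$ if $\eta=0$ wherever $x(t)=u(t)$ and, for all arcs $x,u,y$,
$$\int\big[\eta^Th_x+(D\eta)^Th_{\dot x}\big]\ge0\ \Longrightarrow\ \int h(t,x,\dot x,y,\dot y)\ge\int h(t,u,\dot u,y,\dot y).$$
Here the derivatives of $h$ are taken along $(u,y)$. Pseudoinvexity of $-\int h$ in $(y,\dot y)$, with kernel $\xi(t,v,y)$, is defined likewise.

**Lemma 1.** *Let $z$ be a real arc with $z(0)=z(1)=0$. If $D(B\dot z)\le\gamma z$ for a continuous function $\gamma\ge0$ on $I$, then $z=0$.*

**Proof.** Suppose $(t_1,t_2)$ is a component of $\{z<0\}$. There $B\dot z$ is nonincreasing, and $B\dot z\le0$ at $t_1$. Hence $\dot z\le0$ on the component, which contradicts $z(t_2)=0$. So $z\ge0$.

Put $\bar z(t)=\max_{[0,t]}z$ and $\Gamma=\max\gamma$. Integration from $0$ gives $B(t)\dot z(t)\le\Gamma t\bar z(t)$. Therefore
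$$\bar z(t)\le\Gamma\int_0^t\frac{\bar z(s)}{1-s}\,ds,\qquad t<1,$$
and Gronwall's inequality gives $z=0$. $\square$

**Lemma 2.** *Let $\omega(t)=1+(30\int_0^tw)^2$. If clamped arcs $\rho:I\to R$ and $z:I\to\mathbb C$ satisfy*
$$B\dot\rho=2\dot B\rho,\qquad \omega\rho B\dot z=Bw(\rho+\mathrm iwz),\qquad \omega^2|B\dot z|^2=B^2w^2\tag{1}$$
*on $(0,1)$, then $\rho=w/(240N)$ for a nonzero integer $N$. Every nonzero integer occurs. All solutions are smooth and satisfy $|\rho|,|z|\le w/2$ and $|\dot z|\le w$.*

**Proof.** The first equation says that $\rho=rw$ for a constant $r$. The second then reads $\omega r\dot z=w(r+\mathrm iz)$. If $r=0$, then $z=0$, contrary to the third equation. For $r\ne0$, the unique solution with $z(0)=0$ is
$$z=\mathrm ir\big(1-\exp(\mathrm i\tau/r)\big),\qquad \tau(t)=\int_0^t w/\omega .$$
It has $|\dot z|=w/\omega$. Hence the third equation holds and $\dot z$ vanishes at both ends.

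Since $\tau(1)=\frac1{30}\arctan1=\pi/120$, we have $z(1)=0$ exactly when $r=1/(240N)$ for a nonzero integer $N$. In that case integration from the nearer end gives $|z(t)|\le\min(t,1-t)\,w(t)$. $\square$

## 3. The limits of symmetric duality

For $\lambda,r\in R^k$ write
$$h^i=f^i-r_ig^i,\qquad h=\sum_i\lambda_ih^i,\qquad E^i_x=h^i_x-Dh^i_{\dot x},\qquad E^i_y=h^i_y-Dh^i_{\dot y}.$$
These are evaluated along $(x,y)$ with $r=q$ in the primal, and along $(u,v)$ with $r=p$ in the dual. The pair of [2] is the following.

**Primal (FP′).** Minimize $q$ over clamped arcs $x,y$ and weights $\lambda>0$, subject to
$$\int h^i=0,\qquad i=1,\dots,k,\tag{2}$$
$$\sum_i\lambda_iE^i_y\leqq0,\qquad y^T\sum_i\lambda_iE^i_y\ge0,\qquad t\in I.\tag{3}$$

**Dual (FD′).** Maximize $p$ over clamped arcs $u,v$ and weights $\lambda>0$, subject to
$$\int h^i=0,\qquad i=1,\dots,k,\tag{4}$$
$$\sum_i\lambda_iE^i_x\geqq0,\qquad u^T\sum_i\lambda_iE^i_x\le0,\qquad t\in I.\tag{5}$$

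A *component* of (3) or (5) will mean a component of its vector inequality. Let $V_1(\lambda)$ and $V_2(\lambda)$ be the sets of feasible primal and dual values with weight $\lambda$. Let $V_1$ and $V_2$ be their unions over all $\lambda>0$.

The hypotheses of [2] are as follows.

- **(H)** For any primal and dual feasible points with the same weight, $\int h$ with $r=p$ is pseudoinvex in $(x,\dot x)$, and $-\int h$ with $r=q$ is pseudoinvex in $(y,\dot y)$. Along these points, $\eta(t,x,u)+u\geqq0$ and $\xi(t,v,y)+y\geqq0$.
- **(A2)** If an arc $\phi$ satisfies $\phi^TJ_y\phi=0$ on $I$, then $\phi=0$. Here $J_y\phi=(h_{yy}-Dh_{\dot yy})\phi-D(h_{\dot y\dot y}\dot\phi)$, the last two terms of the system in [2] having been combined.
- **(A3)** $E_y^1,\dots,E_y^k$ are linearly independent.

By [2, Theorem 1], (H) implies $q\not\le p$ for all $q\in V_1(\lambda)$ and $p\in V_2(\lambda)$. Theorem 2 of [2] asserts that, under (H), a properly efficient primal point satisfying (A2) and (A3) is a properly efficient dual point for the same weight. Theorem 3 of [2] is the mirror statement, with $E_x^i$ and the analogous operator $J_x$.

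**Remark 1.** The sign conditions in (H) refer to the feasible points being compared. They cannot be required for all arcs, since $\eta(t,u,u)=0$ would then force every arc $u$ to be nonnegative.

**Example 1.** Let $k=1$, $n=m=2$ and $f=g+A$, where
$$g=4+x_1-x_2+|x|^2+y_1+y_2+(1+|x|^2)|y|^2,$$
$$A=(x_1)_-^4+(x_2)_-^4-(x_1+x_2)|y|^2+y_1 .$$
Completing squares gives $g\ge3$ and $f\ge1$. We may take $\lambda=1$, so that $h=A-(r-1)g$.

At $t=0$, constraint (3) gives $q\ge2$. For such $q$,
$$h_{yy}=-2\big[x_1+x_2+(q-1)(1+|x|^2)\big]\mathrm{Id}\preceq-\mathrm{Id}.$$
Take $\bar y=0$ and $\bar x=-\tau w\,(1,1)$, where $\tau>0$ solves $\int(\tau^4w^4-\tau^2w^2)=2$. With $q=2$ we have $\int h=0$ and $h_y=(0,-1)$. This point is therefore optimal, and it satisfies (A2) and (A3).

At $t=0$, constraint (5) gives $p=1$. Then $h=A$ and $h_{x_j}=-4(u_j)_-^3-|v|^2$. So the dual feasible arcs are exactly the clamped arcs with $u\geqq0$ and $v=0$.

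To verify (H), take $\xi=v-y$ and $\eta_j=(x_j-u_j)^2$. The sign conditions hold, and concavity gives pseudoinvexity in $y$. Since $A_x\leqq0$ everywhere, $\int\eta^TA_x\ge0$ forces $(x-u)^TA_x=0$ on $I$. Convexity of $A$ in $x$ then gives pseudoinvexity in $x$.

Thus all hypotheses of [2, Theorem 2] hold, but the primal minimum is $2$ and the dual maximum is $1$.

Our main constructions satisfy stronger hypotheses, on both sides and at all feasible points.

**Definition 3.** A pair is *conforming* if the following conditions hold.

- **(C1)** At every primal feasible point, $x\geqq0$ and the associated integrand $h$ is globally concave in $(y,\dot y)$. At every dual feasible point, $v\geqq0$ and the associated $h$ is globally convex in $(x,\dot x)$.
- **(C2)** For every nonzero arc $\phi$, with no boundary conditions, $\int\phi^TJ_y\phi<0$ at every primal feasible point and $\int\phi^TJ_x\phi>0$ at every dual feasible point.
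- **(C3)** For each $t\in I$, the vectors $E_y^i(t)$ are linearly independent at every primal feasible point, and so are the vectors $E_x^i(t)$ at every dual feasible point.

Condition (C1) implies (H), with $\eta=x-u$ and $\xi=v-y$. Conditions (C2) and (C3) imply (A2), (A3) and their mirror images.

We shall verify (C2) by the following test. Suppose that, along a smooth point, $h_{\dot yy}=0$, $h_{yy}\prec0$, $h_{\dot y\dot y}\preceq0$, and $h_{\dot y\dot y}$ vanishes at $t=0,1$. Then integration by parts gives
$$\int\phi^TJ_y\phi=\int\big(\phi^Th_{yy}\phi+\dot\phi^Th_{\dot y\dot y}\dot\phi\big)<0\qquad(\phi\ne0).\tag{6}$$
The test for $J_x$ has the opposite signs.

Some degeneracy of this kind is forced by (A2) itself. If $J_y$ has smooth coefficients and $h_{\dot y\dot y}$ is nonsingular throughout $I$, then $J_y\phi=0$ has nonzero solutions.

**Theorem 1** (Converse of weak duality). *Let $k\ge1$, and let $Q,P,\Lambda\subset(0,\infty)^k$ be nonempty compact sets with $Q\cap P=\emptyset$. The following are equivalent.*

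(a) *$q\not\le p$ for all $q\in Q$ and $p\in P$.*

(b) *Some pair satisfying* (H) *has $V_1(\lambda)=Q$ and $V_2(\lambda)=P$ for some $\lambda>0$.*

(c) *Some conforming pair with positive $C^\infty$ data and $n=m=k+3$ has*
$$V_1=V_1(\lambda)=Q,\qquad V_2=V_2(\lambda)=P\qquad\text{for every }\lambda\in\Lambda .$$

**Proof.** Clearly (c) implies (b), and (b) implies (a) by [2, Theorem 1]. Assume (a). We construct two families of arcs, and then data for which these are the only feasible arcs.

*Step 1: auxiliary functions.* Choose $c\in(0,1)$ with $Q\cup P\subset[3c,1/c]^k$. By (a), disjointness and compactness, there is $\delta>0$ such that $\max_i(q_i-p_i)\ge3\delta$ on $Q\times P$.

Choose finitely many points $p^j\in P$ such that every point of $P$ is within $\delta$ of one of them in the maximum norm. Choose corresponding disjoint closed intervals $I_j\subset(0,\frac12)$ of positive length. Fix smooth nonnegative functions as follows:

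- $b:I\to R^k$ equals $p^j+2\delta e$ on $I_j$ and vanishes on $[\frac12,1]$;
- $\mu:I\to R$ vanishes outside $\bigcup I_j$, is not identically zero on any $I_j$, and has $\int\mu\le c^2$;
- $\chi:I\to R$ has support in $(\frac12,1)$ and $\int\chi=1$.

Then
$$\max_i\,(q_i-b_i(t))\ge\delta\qquad\text{if }q\in Q\text{ and }\mu(t)>0.\tag{7}$$
For each $p\in P$ we have $\min_i(b_i-p_i)\ge\delta$ on some $I_j$. Hence there is $L>0$ such that
$$L\int\mu^2\min_i(b_i-p_i)_+\ge2/c\qquad\text{for all }p\in P.\tag{8}$$

*Step 2: the arcs.* Let $C\subset[0,1]$ be the Cantor set. Every nonempty compact metric space is a continuous image of $C$ [11]. So there are continuous surjections $s\mapsto q(s)$ and $s\mapsto p(s)$ from $C$ onto $Q$ and $P$. Define $X^s,Y^s:I\to R^{k+2}$ by
$$X^s_i=\mu\,(q_i(s)-b_i)_++\theta_i\chi\quad(i\le k),\qquad X^s_{k+1}=sw,\qquad X^s_{k+2}=0,$$
$$Y^s_i=\hat\theta_i\chi\quad(i\le k),\qquad Y^s_{k+1}=sw,\qquad Y^s_{k+2}=L\mu\min_i(b_i-p_i(s))_+ .$$
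We claim that, for a small $\varepsilon>0$, there are continuous $\theta(s),\hat\theta(s)\geqq0$ such that, for $i\le k$,
$$q_i(s)=c+\int X_i^s+\varepsilon\int|X^s|^2,\qquad p_i(s)=\frac{c+\int\mu Y^s_{k+2}}{1+\int Y^s_i+\varepsilon\int|Y^s|^2}.\tag{9}$$

Since $\mu\chi=0$, each of these two systems has the form
$$\theta_i+\varepsilon\Big(\beta(s)+|\theta|^2\int\chi^2\Big)=\alpha_i(s),\qquad i=1,\dots,k,$$
with $\alpha$ and $\beta\ge0$ continuous. In the first system, $\alpha_i=q_i-c-\int\mu(q_i-b_i)_+\ge c$. In the second, $\alpha_i=(c+\int\mu Y^s_{k+2})/p_i-1\ge1$ by (8).

Substituting $\theta=\alpha-\tau e$ leaves the scalar equation
$$\tau=\varepsilon\Big(\beta(s)+|\alpha(s)-\tau e|^2\int\chi^2\Big).$$
For $\tau\in[0,c]$ the right side is nonnegative and nonincreasing. If $\varepsilon$ is small, it is less than $c$ for all $s$ and for both systems. There is then a unique root in $[0,c]$. It is continuous in $s$ by uniqueness and compactness, which proves the claim.

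The arcs $X^s,Y^s$ are clamped. They are smooth because $b$ is constant on each $I_j$. They are also jointly continuous in $(s,t)$, so their values lie in a cube $\Omega=[0,R_0]^{k+2}$.

*Step 3: the data.* Write $x=(x_0,\tilde x)$ and $y=(y_0,\tilde y)$, where $\tilde x,\tilde y$ have components indexed by $1,\dots,k+2$. Choose $K$ with $K\delta^2\min_i\lambda_i\ge\lambda^Te$ for all $\lambda\in\Lambda$.

Let $a_0(z)=z^4\exp(-1/z)$ for $z>0$, and $a_0(z)=0$ otherwise. The function
$$a(\tilde x)=\sum_j\big[a_0(-x_j)+a_0(x_j-R_0)\big]$$
is smooth, convex and nonnegative. It vanishes exactly on $\Omega$ and grows faster than quadratically. Put
$$\hat f^i=c+x_i+(\mu+Kb_ix_i)y_{k+2}+\varepsilon|\tilde x|^2+M\big(a(\tilde x)+c\,a(\tilde y)\big),$$
$$\hat g^i=1+y_i+Kx_iy_{k+2}+\varepsilon|\tilde y|^2+M\big(a(\tilde y)+c\,a(\tilde x)\big).$$
For $M=0$ these functions are at least $c$ on $I\times\Omega\times\Omega$ and have at most quadratic growth. For $M\ge1$ they exceed $c/2$ outside a fixed compact set. By compactness we may fix $M$ so that they are at least $c/2$ everywhere.

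Every compact subset of a Euclidean space is the zero set of a nonnegative smooth function that is constant outside a compact set (Whitney [21]). Choose such functions $\psi_1,\psi_2$ of $(t,\tilde x,\tilde y)$ with respective zero sets
$$\{(t,X^s(t),0):t\in I,\ s\in C\},\qquad\{(t,0,Y^s(t)):t\in I,\ s\in C\}.$$
With $\sigma=\tanh$, define
$$f^i=\hat f^i+\tfrac12(x_0^2+B\dot x_0^2)-\kappa\big[\sigma(x_0)\psi_2+(1+\sigma(x_0))\sigma(y_0)^2\big],$$
$$g^i=\hat g^i+\tfrac12(y_0^2+B\dot y_0^2)-\kappa\big[\sigma(y_0)\psi_1+(1+\sigma(y_0))\sigma(x_0)^2\big].$$

Let $r_i\in[c,1/c]$. The terms of $h^i$ containing $a$ are
$$M\big[(1-cr_i)a(\tilde x)-(r_i-c)a(\tilde y)\big],$$
which is convex in $\tilde x$ and concave in $\tilde y$. Hence, for $\kappa=0$,
$$h^i_{xx}\succeq\min(2\varepsilon,1)\,\mathrm{Id},\qquad h^i_{yy}\preceq-c\min(2\varepsilon,1)\,\mathrm{Id}.$$
The brackets multiplied by $\kappa$ are bounded, and so are their second derivatives. We may therefore fix $\kappa>0$ so small that, everywhere,
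$$f^i,g^i>0,\qquad h^i_{xx}\succ0,\qquad h^i_{yy}\prec0\qquad(c\le r_i\le1/c).\tag{10}$$

*Step 4: no other arcs are feasible.* Let $(x,y,\lambda,q)$ be primal feasible, with any $\lambda>0$. Since the data are positive, $q>0$. Component $0$ of (3), divided by $\lambda^Tq$, is
$$D(B\dot y_0)+\kappa\sigma'(y_0)\big[\psi_1+\sigma(x_0)^2\big]\le y_0+2\kappa\frac{\lambda^Te}{\lambda^Tq}(1+\sigma(x_0))\sigma'(y_0)\sigma(y_0).\tag{11}$$
The function $\sigma(z)/z$ extends to a positive continuous function. So the right side is $\gamma y_0$ with $\gamma\ge1$ continuous. The second term on the left is nonnegative, and Lemma 1 gives $y_0=0$. Then (11) gives $x_0=0$ and $\psi_1=0$ along the arcs.

It follows that $y=0$, and that $\tilde x(t)=X^{s(t)}(t)$ for some $s(t)\in C$. On $(0,1)$ the function $s(t)=x_{k+1}(t)/w(t)$ is continuous. Since $C$ is totally disconnected, it is constant. By (2) and (9),
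$$x=(0,X^s),\qquad y=0,\qquad q=q(s).\tag{12}$$

At a dual feasible point, component $0$ of (5) is (11) with $y_0,x_0,\psi_1$ replaced by $u_0,v_0,\psi_2$, and with the quotient replaced by $\lambda^Tp/\lambda^Te$. The same argument gives, for some $s\in C$,
$$u=0,\qquad v=(0,Y^s),\qquad p=p(s).\tag{13}$$

*Step 5: these points are feasible.* Let $\lambda\in\Lambda$ and $s\in C$. Equations (2) and (4) hold by (9). At the point (12),
$$E_y^i=-q_ie_i+\big[\mu+KX_i^s(b_i-q_i)\big]e_{k+2}.\tag{14}$$
Since $b=0$ on the support of $\chi$, we have $X_i^s(b_i-q_i)\le-\mu(q_i-b_i)_+^2$. By (7), the last component of $\sum\lambda_iE_y^i$ is therefore at most
$$\mu\big(\lambda^Te-K\delta^2\min_i\lambda_i\big)\le0.$$
Together with $y=0$, this proves (3). At the point (13),
$$E_x^i=\big[1+KY^s_{k+2}(b_i-p_i)\big]e_i.\tag{15}$$
The bracket is at least $1$, because $Y^s_{k+2}>0$ only where $b>p$. Together with $u=0$, this proves (5). The value sets are thus as stated.

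Velocities enter $h^i$ only through $\frac12B(\dot x_0^2-r_i\dot y_0^2)$, and all feasible arcs are nonnegative. So (10) gives (C1), and the test (6) gives (C2). Finally, (14) and (15) give (C3). $\square$

**Corollary 1.** *Theorems 2 and 3 of* [2] *fail for every $k\ge1$, even for smooth conforming pairs.*

**Proof.** Take a pair as in (c), for example with $Q=\{2e\}$ and $P=\{e\}$. Minimizers of $e^Tq$ and maximizers of $e^Tp$ exist. They are properly efficient and satisfy the hypotheses of the respective theorems. Since $Q\cap P=\emptyset$, no point is feasible for both problems. $\square$

**Remark 2.** Condition (C3) requires $n,m\ge k$, so the dimension in (c) is within three of the least possible. The value sets in (c) are also unchanged by any of the following modifications:

- imposing $x\geqq0$ and $v\geqq0$;
- integrating the scalar inequalities in (3) and (5) over $I$;
- dropping the conditions on the end velocities.

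Indeed, Step 4 uses neither the scalar inequalities nor the end velocities, and the points (12) and (13) stay feasible. By homogeneity, the normalization $\lambda^Te=1$ discussed in [2, Remark 2] does not change $V_1$ or $V_2$ either.

One may still hope to recover strong duality by changing the dual. To exclude this, we use the Davis–Putnam–Robinson–Matiyasevich theorem [15]. It provides an integer polynomial $\Pi(\nu,N_1,\dots,N_d)$ for which
$$S=\{\nu\in\mathbb N:\ \Pi(\nu,N)=0\text{ for some }N\in(\mathbb Z\setminus\{0\})^d\}$$
is recursively enumerable and not recursive. Nonzero unknowns suffice because every integer is a sum of two nonzero integers.

**Theorem 2** (Undecidability). *Fix $k\ge1$. From $\nu\in\mathbb N$ one can compute a conforming pair with positive rational polynomial data and feasible dual, together with a rational polynomial arc $\bar x$ and a rational number $\bar q$, such that $(\bar x,0,e,\bar qe)$ is primal feasible and:*

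(a) *if $\nu\notin S$, then $V_1=\{\bar qe\}$;*

(b) *if $\nu\in S$, then some $q\in V_1$ satisfies $q\leqq(\bar q-1)e$.*

*The dimensions are fixed, and the degrees are bounded independently of $\nu$.*

**Proof.** *Step 1: the hidden constraints.* Let $x=(x_0,x_1,\dots,x_k,x')$ with $x'\in R^{3d+1}$, and let $y=(y_0,\dots,y_k)$. Write the components of $x'$ as
$$x_*,\qquad w+\rho_j,\quad w+\operatorname{Re}z_j,\quad w+\operatorname{Im}z_j\qquad(j=1,\dots,d).$$
Consider the equation $x_*=w$, the equations (1) for each $(\rho_j,z_j)$, and the polynomial equation
$$(\rho_1\cdots\rho_d)^{\deg\Pi}\ \Pi\Big(\nu,\frac w{240\rho_1},\dots,\frac w{240\rho_d}\Big)=0 .$$
Let $\psi$ be the sum of the squared moduli of their residuals. Put
$$\psi_1=x_0^2+\sum_{i=1}^k\big[(x_i-w)^2+y_i^2\big]+|x'|^2\psi,$$
$$\psi_2=y_0^2+\sum_{i=1}^k\big[(y_i-w)^2+x_i^2\big]+|x'|^2 .$$
These are nonnegative rational polynomials in $t$ and $Z=(x,y,B\dot x')$.

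Suppose $\psi_1=0$ along clamped arcs. Then $y=0$, $x_0=0$ and $x_1=\dots=x_k=w$. On $(0,1)$ the continuous function $x_*/w$ takes only the values $0$ and $1$, so it is constant. There are two cases.

- If it is $0$, then $\psi>0$ on $(0,1)$, and so $x'=0$. Call this arc $\bar x$.
- If it is $1$, then $\psi=0$. Call such arcs *Diophantine*. By Lemma 2, they exist exactly when $\nu\in S$.

All these arcs are smooth and nonnegative. Along them each entry of $Z$ has modulus at most $1$.

*Step 2: the data.* Choose $l$, independently of $\nu$, so that $2l$ exceeds the degrees of $\psi_1$ and $\psi_2$ in $Z$. Let $W=2+|Z|^2+|Z|^{2l}$, and define
$$f^i=W+x_i+2y_i+Lx_i^2+\tfrac12B\dot x_0^2-\kappa x_0\psi_2,$$
$$g^i=W+2x_i+y_i+Ly_i^2+\tfrac12B\dot y_0^2-\kappa y_0\psi_1 .$$
The integer $L>0$ will be chosen in Step 4.

By bounding monomials, compute a rational $\kappa>0$ with the following property. For $t\in I$, each of $\kappa x_0\psi_2$ and $\kappa y_0\psi_1$ has modulus at most $\frac12(1+|Z|^{2l})$, and its Hessian in $Z$ has norm at most $\frac12(1+|Z|^{2l-2})$.

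Both $W+x_i+2y_i$ and $W+2x_i+y_i$ are at least $\frac34+|Z|^{2l}$. Hence the data are positive.

Moreover $W_{ZZ}\succeq2(1+|Z|^{2l-2})\mathrm{Id}$, and $2|1-r_i|>\frac12(1+r_i)$ if $r_i\ge2$ or $0<r_i\le\frac12$. In these ranges the Hessian of $(1-r_i)W$ dominates that of the $\kappa$-terms in $h^i$. Consequently:

- for $r_i\ge2$, $h^i$ is concave in $(y,\dot y)$ and $h^i_{yy}\prec0$;
- for $0<r_i\le\frac12$, $h^i$ is convex in $(x,\dot x)$ and $h^i_{xx}\succ0$.

*Step 3: necessary form of the feasible points.* Consider a primal feasible point. At $t=0$ we have $Z=0$, and component $i\in\{1,\dots,k\}$ of (3) reads $\lambda_i(2-q_i)\le0$. Thus $q\geqq2e$, and $h$ is concave in $y$.

When $y_0=0$, we have $h_{y_0}=\kappa(\lambda^Tq)\psi_1$, and $\psi_1$ does not involve $y_0$. Integrating $h_{y_0y_0}<0$ from $0$ to $y_0(t)$ gives
$$h_{y_0}=(\lambda^Tq)(\kappa\psi_1-\gamma y_0)$$
along the arcs, with $\gamma\ge0$ continuous. Component $0$ of (3) becomes
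$$D(B\dot y_0)+\kappa\psi_1\le\gamma y_0 .$$
Lemma 1 gives $y_0=0$, and then $\psi_1=0$. So $y=0$, and $x$ is either $\bar x$ or Diophantine.

At a dual feasible point, component $i$ of (5) at $t=0$ reads $\lambda_i(1-2p_i)\ge0$. Thus $0<p_i\le\frac12$. The same argument, using convexity, gives $D(B\dot u_0)+\kappa\psi_2\le\gamma u_0$ for a continuous $\gamma\ge0$. Hence $u=0$ and $v=(0,w,\dots,w)$.

*Step 4: values and feasibility.* For the arcs found in Step 3, equations (2) and (4) say that
$$q_i=1+\frac TG,\qquad p_i=\frac{\int(W+2w)}{\int(W+w)+L/630},$$
where
$$T=\frac L{630}-\frac1{30},\qquad G=\int(W+2w),$$
and $W$ is evaluated along the respective arcs.

Let $G_0$ be the rational value of $G$ for $\bar x$. A Diophantine arc has $x_*=w$, so it satisfies
$$G_0+\tfrac1{630}\le G\le G_1 ,$$
where a rational $G_1$ is computed from the bound on $Z$. Neither $G_0$ nor $G_1$ depends on $L$. Choose $L$ so large that
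$$T>G_1,\qquad \frac T{G_0}-\frac T{G_0+1/630}\ge1,\qquad p_i<\tfrac12 .$$
Then all the primal candidates have $q_i>2$.

At the primal and dual candidates, respectively,
$$E_y^i=(2-q_i)e_i,\qquad E_x^i=(1-2p_i)e_i .$$
They are therefore feasible for every $\lambda>0$, and (C3) holds. Statements (a) and (b) follow with $\bar q=1+T/G_0$.

Condition (C1) follows from Step 2 and the nonnegativity of the arcs. We have $h_{\dot yy}=0$ identically. We have $h_{\dot xx}=0$ along the dual point, where $u=0$ and $v_0=0$. Both velocity Hessians contain the factor $B$. So the test (6) gives (C2). $\square$

**Corollary 2** (No effective strong duality). *Consider conforming pairs with rational polynomial data, with the dimensions and degree bound of Theorem 2.*

(a) *No algorithm, given such a pair and a rational polynomial primal feasible point, halts whenever the point is properly efficient and never halts when it is inefficient.*

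(b) *For $k=1$, no algorithm, given such a pair with feasible primal, lists rational numbers whose supremum is the primal optimal value.*

**Proof.** Apply the algorithm to the instances of Theorem 2. In (a), it would halt exactly when $\nu\notin S$. In (b), it would list a number greater than $\bar q-1$ exactly when $\nu\notin S$. In either case the complement of $S$ would be recursively enumerable, and $S$ would be recursive. $\square$

Suppose that a dual of any form supplies finite certificates which an algorithm can check, and that a valid certificate implies efficiency. If every properly efficient point had a certificate, a search through all certificates would contradict (a). So strong duality fails for every such dual on this class.

## 4. Static multiobjective symmetric dual programs

Both theorems depend on the time variable. Remove time and the boundary conditions, so that $E_y^i=h_y^i$ and $J_y=h_{yy}$. The Fritz John argument of [2,20] is then valid, and we recall it for comparison.

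Suppose $e^Tq$ attains its primal minimum at a point where $h_{yy}$ is definite and the $h^i_y$ are linearly independent. There are multipliers $(\alpha,\beta,\gamma,\zeta)\ne0$ that make
$$\alpha e^Tq+\sum_i\beta_ih^i+(\gamma-\zeta y)^Th_y$$
stationary. Put $\phi=\gamma-\zeta y$. Differentiation in $\lambda$ and $y$ gives
$$\phi^Th^i_y=0,\qquad \sum_i(\beta_i-\zeta\lambda_i)h_y^i+h_{yy}\phi=0 .$$
Hence $\phi^Th_{yy}\phi=0$, so $\phi=0$ and $\beta=\zeta\lambda$. Differentiation in $q_i$ gives $\alpha=\beta_ig^i$. If $\zeta=0$, all multipliers would vanish, so $\zeta\ne0$. Differentiation in $x$ now gives $h_x=0$, and the point is dual feasible.

Thus, for a static conforming pair, a nonempty compact primal value set always meets the dual value set. None of the disjoint pairs $(Q,P)$ of Theorem 1 can occur as $(V_1,V_2)$. For static rational polynomial data, efficiency of a rational point is also decidable, by Tarski's theorem [19].

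The variational proof in [2] starts from Fritz John conditions with piecewise smooth multipliers. Their existence is not automatic in function spaces. In Example 1, for instance, optimality is decided by the constraint at the single instant $t=0$.

## 5. Conclusion

For disjoint nonempty compact sets of positive values, weak duality is the only restriction that the hypotheses of [2] place on the primal and dual value sets. The strong and converse duality theorems of [2] fail, and no effective replacement of the dual gives strong duality under the same hypotheses. A correct variational theorem needs an additional assumption, such as a constraint qualification that excludes these hidden constraints. We have not characterized value sets that meet, and we make no claim about the second and higher order models cited above.
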